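\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sca}{\mathsf{s}}

\title{Universal Interpolation without Universal Approximation:\\ Rigid Nonlinearities under Full Affine Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep network of width $d$ alternates trainable affine maps of $\R^d$ with a fixed nonlinearity. If $d\ge2$ and the nonlinearity is the flow of a globally Lipschitz vector field, such compositions are known to approximate every orientation-preserving diffeomorphism uniformly on compact sets, unless the flow preserves ratios of volumes. We show that this principle fails for continuous nonlinearities. In every dimension $d\ge2$ we construct a homeomorphism $\sigma=\sigma^{-1}$ with nonconstant Jacobian whose networks interpolate every finite data set exactly, but approximate no nonaffine diffeomorphism. In fact, a locally uniform limit of these networks is affine as soon as it has an invertible derivative at a single point. Neither the depth nor the weights are bounded. The same phenomenon occurs for a continuous flow. It follows that continuum many closed groups lie between the affine group and the homeomorphism group of $\R^d$. The proof rests on a multiscale shadowing property whose constants do not depend on the network.
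\end{abstract}

\section{Introduction}

The control-theoretic view of deep learning isolates the expressive power that comes from composition \cite{LLS,CLT,CLLS}. The state dimension $d$ is fixed, the depth is free, and one asks which maps of $\R^d$ can be reached. Two properties organize the subject. The \emph{universal interpolation property} (UIP) asks for exact matching of finite data. The \emph{universal approximation property} (UAP) asks for uniform approximation of all orientation-preserving diffeomorphisms on compact sets.

A basic model combines full affine control with one fixed nonlinear field $f$:
\begin{equation}\label{eq:ass}
\mathcal F_{\rm ass}(f)=\{x\mapsto Ax+b\}\cup\{\pm f\}.
\end{equation}
Its flow maps are feedforward networks whose activation is the flow of $f$. Duan and Cai \cite{DC} proved the UAP for $f=\mathrm{ReLU}$. Cai and Duan \cite{CD} proved it for every nonaffine Lipschitz field that acts on each coordinate separately. They also observed that a divergence-free field fails, and asked for weaker conditions on fields that mix coordinates. Cai and Tai \cite[Theorem 2.7]{CT} gave the answer: for $d\ge2$ and globally Lipschitz $f$, the UAP holds if and only if the weak divergence of $f$ is not constant. For locally Lipschitz fields, the projective fields are the only further exceptions. Conservation of volume is also the obstruction in the example of Cheng et al.\ \cite{CLLS} that has the UIP but not the UAP.

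The volume criterion makes sense for any homeomorphism, and there are reasons to expect that regularity is only a convenience. The approximation theorem for shallow networks holds for all continuous nonpolynomial activations \cite{LLPS}. Giblin and Markovic \cite{GM} classified the closed transitive groups of circle homeomorphisms that contain a nonconstant path, without any smoothness, and found only classical groups. Le Roux \cite{LR} proved a maximality theorem for the measure-preserving homeomorphisms among closed groups. Kwakkel and Tal \cite{KT} studied the related classification problem for closed groups containing the rotations of the sphere. So it is natural to ask:
\begin{quote}
If a homeomorphism of $\R^d$ does not preserve ratios of volumes, do it, its inverse and the affine maps achieve the UAP?
\end{quote}

We prove that the answer is negative for every $d\ge2$. Our networks have the UIP and preserve no volume ratio, yet their closure contains no nonaffine diffeomorphism. The obstruction is a unique continuation property: a network that is well behaved on one small ball has a graph that passes close to every point of the graph of an affine map (Theorem~\ref{th:continuation}). The construction gives continuum many different closures.

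The activation oscillates at all scales. The difficulty is to show that these oscillations cannot be removed. The depth is unlimited, the weights may be arbitrarily anisotropic, and layers can almost cancel in nested patterns, since $\sigma\circ a\circ\sigma\to\id$ as $a\to\id$. We use several known ideas. Building orbits by choosing the phases of rapid oscillations is the idea of the anti-integrable limit \cite{AA}. Removing a defect through successively finer oscillations is in the spirit of Nash's iteration \cite{Nash}. Our interpolation argument adapts the Jordan-set technique used for overgroups of affine and projective permutation groups \cite{KS}; see also \cite{BR}.

Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them.

\section{Notations and results}\label{sec:results}

\subsection{Networks and hypothesis spaces}

Throughout, $d\ge2$ and $B_r$ is the closed Euclidean ball of radius $r$ about the origin. Let $\Aff$ be the group of invertible affine maps of $\R^d$, and $\Aff^+$ its orientation-preserving subgroup. We write compositions as products.

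\begin{definition}[Hypothesis spaces]
For a homeomorphism $\sigma$ of $\R^d$, the networks of width $d$ with activation $\sigma$ form the set
\[
\cN(\sigma)=\{a_\ell\,\sigma\,a_{\ell-1}\cdots a_1\,\sigma\,a_0\mid \ell\ge0,\ a_j\in\Aff\}.
\]
For a continuous flow $\phi=(\phi^t)_{t\in\R}$ on $\R^d$, let $\cH_{\rm ass}(\phi)$ be the group generated by $\Aff^+$ and the maps $\phi^t$.
\end{definition}

If $\sigma$ is an involution, then $\cN(\sigma)$ is a group. Allowing singular weight matrices does not change its locally uniform limits. If $\phi$ is the flow of $f$, then $\cH_{\rm ass}(\phi)$ is the hypothesis space of \eqref{eq:ass}.

\subsection{Universal approximation, universal interpolation and rigidity}

\begin{definition}
Let $\cH$ be a set of continuous maps of $\R^d$.
\begin{enumerate}
\item[1)] $\cH$ has the \emph{UAP} if every orientation-preserving diffeomorphism of $\R^d$ is a locally uniform limit of elements of $\cH$.
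\item[2)] $\cH$ has the \emph{UIP} if, for every $N$, all distinct $x_1,\dots,x_N$ and all distinct $z_1,\dots,z_N$, some $w\in\cH$ satisfies $w(x_i)=z_i$ for all $i$.
\item[3)] $\cH$ is \emph{rigid} if the following holds for every open $\Omega\subset\R^d$. If $F:\Omega\to\R^d$ is a locally uniform limit of elements of $\cH$, and $F$ is differentiable with invertible derivative at one point, then $F$ is the restriction of an affine map.
\end{enumerate}
\end{definition}

A rigid space approximates no nonaffine diffeomorphism on any open set. By Rademacher's theorem, it approximates no nonaffine bi-Lipschitz map either. In particular, it cannot imitate a leaky ReLU layer.

We say that a homeomorphism \emph{scales volume} if it multiplies the Lebesgue measure of all Borel sets by the same constant.

\subsection{Main results}

\begin{theorem}[A rigid activation]\label{th:main}
For every $d\ge2$ there is a homeomorphism $\sigma$ of $\R^d$ with $\sigma^2=\id$ such that:
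\begin{enumerate}
\item[1)] $\sigma$ changes the measure of every Borel set by at most a fixed factor, but does not scale volume;
\item[2)] $\cN(\sigma)$ has the UIP;
\item[3)] $\cN(\sigma)$ is rigid.
\end{enumerate}
\end{theorem}

Rigidity follows from an estimate on individual networks, in which neither the depth nor the weights appear.

\begin{theorem}[Unique continuation]\label{th:continuation}
The activation in Theorem~\ref{th:main} can be chosen with the following property. Suppose that $w\in\cN(\sigma)$ satisfies
\[
w(B_1)\subset B_2,\qquad w^{-1}(B_1)\subset B_2 .
\]
Then there is $A\in\Aff$ such that for every $x\in\R^d$ there is $x'$ with
\[
|x'-x|\le1,\qquad |w(x')-A(x)|\le1 .
\]
\end{theorem}

The phenomenon persists in continuous time. Thus the criterion of \cite{CT} does not extend from flows of Lipschitz fields to continuous flows.

\begin{corollary}\label{cor:flow}
There is a continuous flow $\phi$ on $\R^d$ such that $\phi^1$ does not scale volume, and $\cH_{\rm ass}(\phi)$ has the UIP and is rigid.
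\end{corollary}

The example is not isolated. We give $\mathrm{Homeo}(\R^d)$ the topology of locally uniform convergence.

\begin{theorem}[Continuum many closures]\label{th:many}
There are continuum many closed subgroups of $\mathrm{Homeo}(\R^d)$ containing $\Aff$, none contained in another, such that each has the UIP, is rigid, and contains a map that does not scale volume.
\end{theorem}

The interpolation statements do not depend on our construction. They come from the following auxiliary fact.

\begin{proposition}\label{prop:uip}
A group of homeomorphisms of $\R^d$ that contains $\Aff^+$ and a nonaffine map has the UIP.
\end{proposition}

\subsection{Discussion on width and regularity}

The obstruction disappears with one spare coordinate. Consider the activation $\sigma\times\id$ on $\R^{d+1}$. Conjugating an affine shear by $(\sigma a)\times\id$ gives
\[
(x,t)\mapsto\big(x,\ t+\alpha\,\sigma_i(a(x))\big),
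\]
where $\sigma_i$ is a component of $\sigma$. These shears add under composition. Some $\sigma_i$ is nonpolynomial on some line. Otherwise $\sigma$ would be a polynomial involution, and rigidity would make it affine. Letting $a$ tend to rank-one maps onto that line and applying \cite{LLPS}, we obtain every continuous shear $(x,t)\mapsto(x,t+v(x))$ as a limit.

Our activation is only shown to be continuous. We do not know whether a H\"older continuous example exists. The results concern the uniform norm, and we make no claim about approximation in $L^p$.

\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{Proof strategy and overview}

We choose a foliation of $\R^d$ by convex hypersurfaces that has no affine symmetries. The activation is $\sigma=S^{-1}\iota S$, where $\iota$ is an affine involution and $S$ moves each point inside its leaf. The displacement of $S$ is a sum of terms, called levels, that oscillate faster and faster from leaf to leaf.

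We look at a network at a resolution that is halved at each step. At a given resolution, layers that act on a smaller scale are replaced by $\iota$, and so are pairs of layers that cancel to within that resolution. The remaining layers are truncated at a finite level. We allow approximate orbits in which the unused levels serve as free controls.

When a layer acquires a new level, we change the leaf of the orbit slightly, so that this level takes a prescribed value. We do this by moving inside the leaf of the neighbouring layer, which leaves all other phases unchanged. Each correction affects only two layers, so errors do not accumulate with depth. In the limit we obtain a true orbit.

This gives an alternative. If some layer survives at the initial resolution, its free control produces a large oscillation of the network. If none survives, every point of an affine graph is shadowed.

\subsection{Useful lemmas}

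Write points as $p=(\xi,y)\in\R\times\R^{d-1}$. Put
\[
g(y)=d+|y|^4+\sum_{i=1}^{d-1}(i\,y_i^2+y_i),\qquad G=\frac{\varepsilon_0}{g},\qquad m(c)=2+\frac{c}{\sqrt{1+c^2}} .
\]
Then $g\ge1$, and $G$ and all its derivatives tend to zero at infinity. Fix $\varepsilon_0>0$ so small that $G$, $|\nabla G|$ and $\|\nabla^2G\|$ are at most $1/3$. The function $m$ maps $\R$ homeomorphically onto $(1,3)$, and $0<m'\le1$. Hence
\[
\Psi(c,y)=\big(c+|y|^2+m(c)G(y),\ y\big)
\]
is a real analytic diffeomorphism of $\R^d$ with Jacobian in $[1,2]$. We write
\[
\hat p=\Psi^{-1}(p)=(c(p),y(p)),
\]
and call the level sets of $c$ \emph{leaves}. Let $\Gamma_m=\{\xi=|y|^2+mG(y)\}$, and let $t_c$ be the translation by $(c,0)$. The leaves are the sets $t_c\Gamma_{m(c)}$. Finally, let
\[
\iota(\xi,y)=(\xi+4y_1,\ \bar y),\qquad \bar y=(-y_1,y_2,\dots,y_{d-1}).
\]
This is an affine involution.

\begin{lemma}\label{lem:leaves}
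\begin{enumerate}
\item[(a)] No leaf contains a nonconstant polynomial arc.
\item[(b)] If $a\in\Aff$ maps $\Gamma_m$ into $\Gamma_{\tilde m}$, where $m,\tilde m>0$, then $a=\id$ and $m=\tilde m$.
\item[(c)] Given a point $q$ and $\Delta\in\R$, one can move $q$ so that $c(q)$ changes by $\Delta$, $c(\iota q)$ is unchanged, and $y(q)$ and $y(\iota q)$ change by at most $|\Delta|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By analyticity, the identity $\xi(t)-|y(t)|^2-c=m(c)G(y(t))$ would hold for all real $t$. The left side is a polynomial, and the right side is bounded and positive. So both equal a positive constant. As $G$ vanishes at infinity, the polynomial $y(t)$ is constant, and then so is $\xi(t)$.

(b) Write $a(\xi,y)=(\kappa\xi+\alpha\cdot y+\alpha_0,\ \xi b+My+\beta)$. The first component minus the squared norm of the second is bounded on $\Gamma_m$. If $b\ne0$, this quantity is asymptotic to $-|b|^2|y|^4$. So $b=0$, and $M$ is invertible. Now
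\[
\kappa|y|^2+\alpha\cdot y+\alpha_0-|My+\beta|^2=\tilde mG(My+\beta)-\kappa mG(y).
\]
The right side tends to zero at infinity, so both sides vanish identically. Thus $M^TM=\kappa I$ and $\kappa m\,g(My+\beta)=\tilde m\,g(y)$.

In the last identity, the cubic terms give $\beta=0$. The constant and quartic terms then give $\kappa=1$ and $m=\tilde m$. The quadratic terms show that the orthogonal matrix $M$ is diagonal, and the linear terms give $M=I$. It follows that $\alpha=0$ and $\alpha_0=0$.

(c) Put $c=c(q)$ and $\tilde c=c(\iota q)$. Then
\[
c+m(c)G(y)=\tilde c+m(\tilde c)G(\bar y)-4y_1 .
\]
Vary $y_1$ with $\tilde c,y_2,\dots,y_{d-1}$ fixed. Differentiation gives $(1+m'(c)G)\,dc/dy_1\le-2$, so $dc/dy_1\le-1$ everywhere. The claim follows.
\end{proof}

For $a\in\Aff$, let $\det a$ be the determinant of its linear part, and put
\[
\sca(a)=|\det a|^{1/d},\qquad D(a)=\max_{p\in B_1}\max\{|a(p)-p|,\ |a^{-1}(p)-p|\}.
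\]
The function $\sca$ is multiplicative, $\sca(\iota)=1$, and
\begin{equation}\label{eq:det}
D(a)\le\tfrac12\quad\Longrightarrow\quad \tfrac12\le\sca(a)\le2 .
\end{equation}
The image under $a$ of the leaf through $p^*=\Psi(c,y)$ is parametrized by $\eta\in\R^{d-1}$ as
\begin{equation}\label{eq:patch}
a\Psi(c,y+\eta)=a(p^*)+h(\eta)\,v+M\eta ,
\end{equation}
where $h(\eta)=|\eta|^2+m(c)\big(G(y+\eta)-G(y)-\nabla G(y)\cdot\eta\big)$. The $d\times d$ matrix $(v,M)$ is the linear part of $a$ times a unipotent matrix. The bound on $\nabla^2G$ and Hadamard's inequality give
\begin{equation}\label{eq:hadamard}
\tfrac12|\eta|^2\le h(\eta)\le\tfrac32|\eta|^2,\qquad \max\{|v|,\|M\|\}\ge\sca(a).
\end{equation}

The next lemma provides the freedom to choose phases. It assumes no upper bound on $a$, $a^{-1}$ or $p^*$.

\begin{lemma}\label{lem:cross}
For $R,\delta>0$ there is $\rho=\rho(R,\delta)>0$ with the following property. Let $a\in\Aff$, $p=a(p^*)$ and $r>0$ satisfy $|\hat p|\le R$ and $\sca(a)\,r\ge\delta$. Call a path $\gamma$ starting at $p^*$ \emph{crossing} if $|\widehat{a\gamma}-\hat p|\le\delta$ along it and $c(a\gamma)$ covers an interval of length $\rho$.
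\begin{enumerate}
\item[(a)] There is a crossing path with $|\gamma-p^*|\le r$.
\item[(b)] If $r\le1$ and $D(a)\ge\delta$, there is a crossing path in the leaf of $p^*$ with $|y(\gamma)-y(p^*)|\le\sqrt r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that one of the statements fails for data $a_k,p_k^*,r_k$ and $\rho=1/k$. We pass to subsequences freely, and assume $p_k=a_k(p_k^*)\to p$. We use the following observation.

\smallskip
$(*)$ Let $\gamma_k$ be paths from $p_k^*$ that obey the constraint in (a) or (b), respectively. If $a_k\gamma_k$ converges uniformly, then an initial arc of the limit lies in the leaf of $p$.
\smallskip

Indeed, on a fixed initial interval we have $|\widehat{a_k\gamma_k}-\hat p_k|\le\delta$ for large $k$. So $c(a_k\gamma_k)$ varies there by less than $1/k$.

(a) The linear part of $a_k$ has norm at least $\sca(a_k)$. So some segment from $p_k^*$ of length at most $r_k$ is mapped to a segment of length $\delta$. The limit of these segments contradicts $(*)$ and Lemma~\ref{lem:leaves}(a).

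(b) Write $p_k^*=\Psi(c_k,y_k)$, and let $h_k,v_k,M_k$ be as in \eqref{eq:patch}. Put $N_k=\max\{|v_k|,\|M_k\|\}$, so that $N_kr_k\ge\delta$.

Suppose first that $N_k\to\infty$. Define $s_k>0$ by $\max\{s_k^2|v_k|,\ s_k\|M_k\|\}=\delta$. Then $s_k\le\sqrt{r_k}\le 1$ and $N_ks_k^2\le\delta$, so $s_k\to0$. Choose a unit vector $e_k$ with $|M_ke_k|=\|M_k\|$, and follow the path $\eta=ts_ke_k$, $0\le t\le1$. The third derivatives of $h_k$ are uniformly bounded. Hence the images converge to
\[
p+\kappa t^2v+tv',\qquad \kappa\in[\tfrac12,\tfrac32],\quad \max\{|v|,|v'|\}=\delta .
\]
This is a nonconstant polynomial arc, and we have the same contradiction.

So we may assume that $N_k$ is bounded. Then $r_k$ is bounded below, and $(v_k,M_k)\to(v,M)$. The limit is invertible because $\sca(a_k)\ge\delta$. If $|y_k|\to\infty$, then $h_k(\eta)\to|\eta|^2$ locally uniformly. A short segment in the variable $\eta$ again gives a nonconstant polynomial arc in a leaf.

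It remains to consider $y_k\to y_\infty$ and $m(c_k)\to m_\infty\in[1,3]$. The linear parts of $a_k$ and the points $t_{-c_k}p_k^*$ then converge. So $a_kt_{c_k}$ converges to some $\bar a\in\Aff$. Apply $(*)$ to the radial segments in the variable $\eta$. By analyticity along each ray, $\bar a$ maps $\Gamma_{m_\infty}$ into the leaf of $p$. Lemma~\ref{lem:leaves}(b) gives $\bar a=t_{c(p)}$ and $m_\infty=m(c(p))$. Therefore $c_k\to c(p)$ and $a_k\to\id$. This contradicts $D(a_k)\ge\delta$.
\end{proof}

\subsection{Construction of the activation}

Define
\[
T_n(p)=\min\{1,\ e^{(|\hat p|-n)/10}\}\quad(n\ge0),\qquad A_n=T_{n-1}-T_n\quad(n\ge1).
\]
Then $T_0=1$, $T_n\ge2^{-n}$, and $T_n\to0$ locally uniformly. The function $\log T_n$ is $\frac1{10}$-Lipschitz in $\hat p$. Moreover,
\begin{equation}\label{eq:amp}
0\le A_n\le\tfrac19T_n,\qquad A_n(p)=0\ \text{ if }|\hat p|\ge n,\qquad \sum_{n\ge1}|\nabla_{\hat p}A_n|\le\tfrac15\ \text{ a.e.}
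\end{equation}
For the last bound, consider the radial derivative of $T_n$ as a sequence in $n$. It is zero for $n<|\hat p|$, and then decreases to zero from a value at most $1/10$.

Fix a continuous $1$-periodic map $U$ from $\R$ onto the closed unit ball of $\R^{d-1}$; for $d\ge3$ this is a Peano curve. Fix also a smooth map $\psi:\R^d\to\R^{d-1}$ with compact support in $\{y_1>2\}$, such that $|\psi|\le1/10$, $\psi$ is $\frac1{10}$-Lipschitz in $\hat p$, and $\int\psi\,dp\ne0$. For a parameter $\lambda\in[0,1]$, and numbers $\rho_n>0$ chosen below, set
\[
u_{-1}=0,\qquad u_0=\lambda\psi,\qquad u_n(p)=u_{n-1}(p)+A_n(p)\,U\big(c(p)/\rho_n\big)\quad(n\ge1).
\]
Each $u_n$ has compact support, and
\begin{equation}\label{eq:onelevel}
|u_n-u_{n-1}|\le\tfrac19T_n\qquad(n\ge0).
\end{equation}
The sequence converges locally uniformly to a map $u$ with $|u|\le 11/10$. By \eqref{eq:amp}, the maps $u_n$ and $u$ are $\frac12$-Lipschitz in $y$ on each leaf. Hence
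\[
S_n(p)=\Psi\big(c(p),\,y(p)+u_n(p)\big),\qquad S(p)=\Psi\big(c(p),\,y(p)+u(p)\big)
\]
are continuous bijections of $\R^d$. They are homeomorphisms by invariance of domain. The activation is the involution
\[
\sigma=S^{-1}\iota S .
\]

\begin{definition}
A \emph{passage} from $p$ to $p'$ is a quadruple $(p,q,q',p')$ with
\[
q'=\iota q,\qquad c(q)=c(p),\qquad c(q')=c(p').
\]
Its two \emph{ports} are $(p,q)$ and $(p',q')$, and their \emph{outer points} are $p$ and $p'$. The \emph{defect} of the port $(p,q)$ at level $n$ is
\[
e_n=y(q)-y(p)-u_n(p).
\]
For $n\ge0$, its \emph{relative defect} is $|e_n|/T_n(p)$.
\end{definition}

From every point $p$ there is a passage with zero defects at level $n$. It is given by $q=S_np$ and $p'=S_n^{-1}\iota q$, and we call it \emph{exact}. We call $(p,p,\iota p,\iota p)$ the \emph{trivial} passage.

\begin{lemma}\label{lem:pair}
Let $n\ge0$ and $\varepsilon>0$, and suppose that $u_{n-1}$ has been fixed for all $\lambda$. There is $\delta>0$ such that, whenever $D(b)\le\delta$, $p\in\R^d$ and $\lambda\in[0,1]$, there are a passage from $p$ to some $p'$ and a passage from $bp'$ to $\iota b\iota p$ whose four defects at level $n-1$ have norm at most $\varepsilon$.
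\end{lemma}

\begin{proof}
Choose $R\ge1$ so that $B_R$ contains the support of $u_{n-1}$ and its image under $\iota$, for all $\lambda$. If $|p|\ge2R$ and $\delta$ is small, then $p$ and $\iota b\iota p$ lie outside $B_R$. The trivial passages from $p$ and from $b\iota p$ then have zero defects.

If $|p|\le2R$, take the exact passage $(p,q,q',p')$ at level $n-1$. Its reverse $(p',q',q,p)$ is also exact. In the reverse, move the outer points to $bp'$ and $\iota b\iota p$. Restore the two leaf conditions by applying Lemma~\ref{lem:leaves}(c) twice. All points stay in a fixed compact set, and all displacements tend uniformly to zero as $b\to\id$. So do the defects.
\end{proof}

We now fix the parameters. Put $\varepsilon_n^*=4^{-n}/100$. For $n=0,1,2,\dots$ in turn, with $u_{n-1}$ already defined, choose $\delta_n>0$ so that for all $\lambda$:
\begin{enumerate}
\item[(P1)] $\sqrt{\delta_n}\le\varepsilon_n^*/10$, and $\delta_n\le\delta_{n-1}/4$ if $n\ge1$;
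\item[(P2)] $|u_{n-1}(p_1)-u_{n-1}(p_2)|\le\varepsilon_n^*$ whenever $|\hat p_1-\hat p_2|\le\delta_n$;
\item[(P3)] Lemma~\ref{lem:pair} holds with $\varepsilon=\varepsilon_n^*$ and $\delta=\delta_n$.
\end{enumerate}
For $n\ge1$, then take $\rho_n=\rho(n,\delta_n/4)$ from Lemma~\ref{lem:cross}. This defines $u_n$ and completes the construction. The numbers $\delta_n$ and $\rho_n$ do not depend on $\lambda$.

\subsection{Shadowing}

Fix $\lambda$, a number $\tau>0$, and a network $w=a_\ell\sigma\cdots\sigma a_0$. Since $\sigma^2=\id$, we may assume $a_j\neq\id$ for $0<j<\ell$. Number the occurrences of $\sigma$, called \emph{layers}, by $1,\dots,\ell$ in order of application. The indices $0$ and $\ell+1$ stand for the input and the output.

Let $J\subset\{1,\dots,\ell\}$, and replace the layers outside $J$ by $\iota$. Consecutive indices $i<j$ of $J\cup\{0,\ell+1\}$ are then joined by the affine \emph{link}
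\[
a_{ji}=a_{j-1}\,\iota\,a_{j-2}\cdots\iota\,a_i .
\]
A \emph{chain for $J$ from $x$ to $z$} consists of passages $(p_j,q_j,q_j',p_j')$, $j\in J$, such that $p_j=a_{ji}(p_i')$ for every link. Here $p_0'=x$ and $p_{\ell+1}=z$.

Put $\mu_0=1$ and $\mu_j=\sca(a_{j-1}\cdots a_0)$. At \emph{time} $k=0,1,2,\dots$, the \emph{radius} of the index $j$ is
\[
r_j=2^{-k}\tau\mu_j .
\]
Thus $\sca(a_{ji})=r_j/r_i$ at all times. The \emph{level} of a layer is the largest $n$ with $r_j\le\delta_n$, or $0$ if there is none.

We define sets $J_0\subset J_1\subset\cdots$ of \emph{active} layers by descending induction. The set $J_k$ is obtained from $J_{k+1}$ by two rules, which use the radii at time $k$.
\begin{enumerate}
\item[(D1)] Delete all layers with $r_j>\delta_0$.
\item[(D2)] Then, for as long as possible, delete two consecutive remaining layers $i<j$ with $D(a_{ji})\le\min\{r_i,r_j\}$.
\end{enumerate}
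For all large $k$, neither rule applies to the full set of layers, and we start the induction there with $J_k=\{1,\dots,\ell\}$. Any order of deletions in (D2) may be fixed.

\begin{proposition}\label{prop:shadow}
Suppose that there is a chain for $J_0$ from $x$ to $z$ in which every port has relative defect at most $1/2$, at the level of its layer at time $0$. Then there is $x'$ with
\[
|x'-x|\le\tau,\qquad |w(x')-z|\le\tau\mu_{\ell+1}.
\]
\end{proposition}

\begin{proof}
A \emph{disturbance of size} $\varepsilon\le1$ of a port $(p,q)$ is a change by at most $\varepsilon$ in both $\hat p$ and the defect. If the port has level at most $n$ and relative defect $\theta\le1$, its new relative defect is at most
\begin{equation}\label{eq:disturb}
(\theta+2^n\varepsilon)\,e^{\varepsilon/10}\le\theta+3\cdot2^n\varepsilon .
\end{equation}
Steps 1 and 2 turn a chain at time $k$ into a chain at time $k+1$. They assume that all relative defects stay at most $1$, which Step 3 verifies inductively.

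\emph{Step 1: insertion.} Restore the layers of $J_{k+1}\setminus J_k$ in the reverse order of their deletion, each with its level at time $k$. No existing point of the chain is moved.

Consider a pair deleted by (D2), with link $b$. Let $n$ be the larger of its two levels. Then $D(b)\le\delta_n$. By \eqref{eq:det} and (P1), the other level is $n$ or $n-1$. The present chain crosses the pair by the map $\iota b\iota$, and (P3) replaces this step by two passages. By \eqref{eq:onelevel}, their relative defects are at most $1/9+2^n\varepsilon_n^*<1/2$.

A layer deleted by (D1) has level $0$. Give it the trivial passage, whose relative defects are at most $1/10$.

\emph{Step 2: promotion.} From now on, radii refer to time $k+1$. All active layers have radius at most $\delta_0$. The level of a layer increases by at most one. If it increases to $n$, the radius $r$ of the layer satisfies $\delta_n/2<r\le\delta_n$. We promote the ports of such layers one at a time.

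Let $(p,q)$ be such a port, with defect $e$ and relative defect $\theta\le1$ at level $n-1$. If $|\hat p|\ge n$, then $A_n(p)=0$ and $T_n(p)=T_{n-1}(p)$, so nothing needs to be moved. Otherwise, choose $v$ in the closed unit ball of $\R^{d-1}$ with
\begin{equation}\label{eq:phase}
|e-A_n(p)v|=\max\{|e|-A_n(p),\,0\}\le\theta\,T_n(p).
\end{equation}
The inequality holds because $\theta T_{n-1}-A_n=\theta T_n-(1-\theta)A_n$.

The point $p$ is an end of exactly one link. Let $p^*$ be the other end, and let $r^*$ be the radius of its index. Then $p=a(p^*)$, where $a$ is the link or its inverse, and
\[
\sca(a)\,r^*=r>\delta_n/2 .
\]
If $p^*$ is the input or the output, Lemma~\ref{lem:cross}(a) gives a crossing path that stays within $r^*$ of $p^*$.

Suppose instead that $p^*$ belongs to an active layer. We claim that $D(a)\ge r/2>\delta_n/4$. Otherwise \eqref{eq:det} gives $r^*\ge r/2$, and (D2) would apply to $J_{k+1}$. So Lemma~\ref{lem:cross}(b) gives a crossing path inside the leaf of $p^*$, along which $y$ changes by at most $\sqrt{r^*}$.

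In both cases, $c(p)/\rho_n$ covers a full period of $U$ as $p^*$ runs along the path and $p=a(p^*)$ follows. Stop at a point where $U(c(p)/\rho_n)=v$. Then restore the condition $c(q)=c(p)$ by Lemma~\ref{lem:leaves}(c). The result is again a chain, and no other port has changed its leaf. At most three ports are affected.
\begin{itemize}
\item At the promoted port, $\hat p$ and $y(q)$ move by at most $\delta_n$. By (P2) and \eqref{eq:amp}, its defect at level $n$ differs from the vector $e-A_n(p)v$ in \eqref{eq:phase} by at most $3\delta_n+\varepsilon_n^*$. So the promotion does not increase the relative defect, apart from a disturbance of that size.
\item The other port of the same layer has a disturbance of size $\delta_n$.
\item The port at $p^*$, if there is one, has a disturbance of size $2\sqrt{r^*}$. Here we use that every $u_j$ is $\frac12$-Lipschitz in $y$ on each leaf.
\end{itemize}

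\emph{Step 3: the total disturbance.} Fix a port, and consider the steps at the end of which its layer has level $n$. The first two kinds of disturbance occur at most once each. The third kind occurs at most once per step, with size $2\sqrt r$, where $r$ is the radius of the layer. These radii are at most $\delta_n$ and are halved at each step. By (P1), the sizes add up to at most
\[
4\delta_n+\varepsilon_n^*+7\sqrt{\delta_n}\le2\varepsilon_n^* .
\]
By \eqref{eq:disturb}, the relative defect therefore never exceeds
\[
\frac12+\sum_{n\ge0}6\cdot2^n\varepsilon_n^*=\frac12+\frac{12}{100}<1 .
\]
So the procedure continues for all times.

\emph{Step 4: the limit.} Eventually all layers are active, and their levels tend to infinity. The displacements of all points are summable, so the chains converge. Since $T_n\to0$ and $u_n\to u$ locally uniformly, every limiting port satisfies $q=S(p)$. Thus $p_j'=\sigma(p_j)$ for all $j$, and the limit is an orbit of $w$.

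The input and the output each move at most once per step, by at most their radius at the end of that step. Their total displacements are at most $\tau$ and $\tau\mu_{\ell+1}$, respectively.
\end{proof}

\subsection{Proof of Theorem \ref{th:continuation}}

The hypothesis and the conclusion are both invariant under $w\mapsto w^{-1}$, with $A$ replaced by $A^{-1}$. So we may assume $\mu_{\ell+1}\ge1$. Take $\tau=1/\mu_{\ell+1}\le1$. We claim that $J_0$ is empty.

Suppose not. Let the last layer in $J_0$ have level $n$ and radius $r\le\delta_n$ at time $0$. The output has radius $1$, so the final link $a$ satisfies $\sca(a)=1/r$.

Start at $x=0$, and form the chain for $J_0$ in which every passage is exact. Move the last outer point inside its leaf, changing $y$ by any $\eta$ with
\[
|\eta|\le L:=5\sqrt r .
\]
This is a disturbance of size $2L\le\varepsilon_n^*$. By \eqref{eq:disturb}, the modified chain satisfies the hypothesis of Proposition~\ref{prop:shadow}. Its endpoint $z(\eta)$ is therefore within distance $1$ of $w(B_1)\subset B_2$. In the notation of \eqref{eq:patch}, we obtain
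\[
|h(\eta)v+M\eta|=|z(\eta)-z(0)|\le6\qquad(|\eta|\le L).
\]
Adding the vectors for $\eta$ and $-\eta$ with $|\eta|=L$, and using \eqref{eq:hadamard}, gives $|v|L^2\le12$. Consequently $\|M\|L\le6+\frac32\cdot12=24$. Since $L\le1$, \eqref{eq:hadamard} now gives
\[
25=\sca(a)L^2\le\max\{|v|,\|M\|\}\,L^2\le24,
\]
a contradiction.

Hence $J_0=\emptyset$. Put $A=a_\ell\iota\cdots\iota a_0$. For every $x\in\R^d$, there is a chain for $J_0$ from $x$ to $A(x)$, with no passages. Proposition~\ref{prop:shadow} gives the required point $x'$. \qed

\subsection{Proof of Proposition \ref{prop:uip}}

Let $H$ be the group. It is $2$-transitive because $\Aff^+$ is. Assuming that it is $k$-transitive for some $k\ge2$, we show that it is $(k+1)$-transitive.

For a finite set $E$, let $H_E$ be its pointwise stabilizer. If $|E|=k$, let $\beta(E)$ be the set of points whose $H_E$-orbit is not open. This set is closed, contains $E$, and satisfies $\beta(hE)=h\beta(E)$ for $h\in H$.

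If $E$ lies in a proper affine subspace, then so does $\beta(E)$. Indeed, the maps in $\Aff^+$ that fix this subspace pointwise have open orbits outside it. By $k$-transitivity, every $\beta(E)$ therefore has empty interior.

If $\beta(E)=E$, then $H_E$ is transitive on the connected set $\R^d\setminus E$, and we are done. Suppose that $\beta(E)\ne E$ for one, and hence every, $E$.

\emph{Exchange property.} Let $E=E'\cup\{q\}$ with $|E'|=k-1$, and let $z\in\beta(E)\setminus E$. We claim that $\beta(E'\cup\{z\})=\beta(E)$.

Let $z'\in\beta(E'\cup\{z\})$. Every $h\in H$ that sends $E$ into a line $L$ also sends $z$, and then $z'$, into $L$. So the $H_E$-orbit of $z'$ lies in a homeomorphic image of a line, and $z'\in\beta(E)$.

The reverse inclusion follows in the same way once we know that $q\in\beta(E'\cup\{z\})$. To see this, we may assume $E'\subset L$ and $z\notin L$. If the orbit of $q$ under $H_{E'\cup\{z\}}$ were open, then $z\in\beta(E'\cup\{q'\})$ for all $q'$ near $q$. Take $q'=a^{-1}q$, where $a\in\Aff^+$ is near the identity and fixes $L$ pointwise. Then $az\in\beta(E)$. These points fill a neighbourhood of $z$, which is impossible.

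This proves the claim. By repeated exchanges, any $k$ points of $\beta(E)$ determine the same set $\beta(E)$.

\emph{The case $k=2$.} The set $\beta(E)$ is closed, lies on a line, and has at least three points. By exchange and affine invariance, any two of its points have a further point of the set between them, and another beyond each of them. So $\beta(E)$ is the whole line. Thus $H$ maps lines to lines. By the fundamental theorem of affine geometry, $H\subset\Aff$, a contradiction.

\emph{The case $k\ge3$.} Let $E'$ consist of the points $1,2,4,\dots,2^{k-2}$ on the first coordinate axis $L$. Take $q\notin L$, put $E=E'\cup\{q\}$, and let $z\in\beta(E)\setminus E$. Then $z$ lies in the plane spanned by $L$ and $q$, and $z\notin L$ by exchange. So $z=Tq$ for a map
\[
T(\xi,y)=(\kappa\xi+\xi_0,\ \kappa y),\qquad\kappa\ne0 .
\]
This map commutes with every affine map that fixes $L$ pointwise. Hence $Tq'\in\beta(E'\cup\{q'\})$ for all $q'$ in the component $O$ of $\R^d\setminus L$ that contains $q$.

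If $\kappa>0$, exchange puts all the points $T^nq$ in $\beta(E)$. They are distinct and lie on a line other than $L$. That line would then contain $\beta(E)\supset E'$, which is impossible. So $\kappa<0$. Applying this to each point of $\beta(E)\setminus E'$ in place of $q$, we see that any two such points lie on opposite sides of $L$ in their plane. Hence $|\beta(E)|=k+1$.

For $q'\notin E'$, let $R(q')$ be the additional point of $\beta(E'\cup\{q'\})$. Then $R$ is an involution of $\R^d\setminus E'$ without fixed points. It commutes with the transitive group $H_{E'}$ and equals $T$ on $O$, so it is continuous. Therefore $R=T$ on $L\setminus E'$. It follows that $T|_L$ is a reflection that preserves $E'$ and has its centre in $E'$. Our set $E'$ has no such symmetry. This contradiction completes the proof. \qed

\subsection{Proofs of Theorems \ref{th:main} and \ref{th:many} and Corollary \ref{cor:flow}}

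We now display the parameter and write $S_\lambda$ and $\sigma_\lambda$ for the limiting maps $S$ and $\sigma$. Theorem~\ref{th:continuation} has been proved for every $\lambda\in[0,1]$.

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Rigidity.} Let $w_k\in\cN(\sigma_\lambda)$ converge to $F$ locally uniformly on $\Omega$, and suppose that $F$ has an invertible derivative at some point. Composing with affine maps, we may assume that this point is $0$, that $F(0)=0$, and that $F'(0)=I$.

For each small $\varepsilon>0$ and all large $k$, we have $|w_k(x)-x|<\varepsilon$ on $B_{2\varepsilon}$. So $w_k(B_\varepsilon)\subset B_{2\varepsilon}$. Brouwer's fixed point theorem also gives $B_\varepsilon\subset w_k(B_{2\varepsilon})$. Thus Theorem~\ref{th:continuation} applies to $x\mapsto\varepsilon^{-1}w_k(\varepsilon x)$. It yields an affine map $A$ with
\[
|w_k(x)-A(x)|\le\varepsilon+\sup_{|x'-x|\le\varepsilon}|w_k(x')-w_k(x)|\qquad(x\in\R^d).
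\]
Letting $k\to\infty$ and then $\varepsilon\to0$ shows that $F$ is a uniform limit of affine maps on every compact subset of $\Omega$. Hence $F$ is affine.

\emph{Volume.} In leaf coordinates, $S_\lambda$ fixes $c$ and is uniformly bi-Lipschitz in $y$. The Jacobian of $\Psi$ lies in $[1,2]$. By Fubini's theorem, $S_\lambda$ and $\sigma_\lambda$ change measure by at most a fixed factor.

Let $\nu_\lambda$ be the image of Lebesgue measure under $S_\lambda$. If the involution $\sigma_\lambda$ scales volume, then it preserves volume, and so $\iota$ preserves $\nu_\lambda$. We show that this happens for at most one $\lambda$.

All the maps $S_\lambda$ agree outside $V=\operatorname{supp}\psi$. They therefore map $V$ onto one compact set $V'$. Since $|u|\le11/10$, we have $V'\subset\{y_1>0\}$, so $V'\cap\iota V'=\emptyset$. For $\lambda\ne\lambda'$, the signed measure $\nu_\lambda-\nu_{\lambda'}$ is supported in $V'$. It is nonzero, because
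\[
\int_{V'}y\,d(\nu_\lambda-\nu_{\lambda'})=(\lambda-\lambda')\int\psi\,dp\ne0 .
\]
So it is not $\iota$-invariant, as required.

Choose a nonexceptional $\lambda$. Then $\sigma=\sigma_\lambda$ satisfies 1) and 3). It is nonaffine by 1), and Proposition~\ref{prop:uip} gives 2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:many}]
For nonexceptional $\lambda$, let $\mathcal G_\lambda$ be the closure of $\cN(\sigma_\lambda)$ in $\mathrm{Homeo}(\R^d)$. It is a closed group with the UIP, it is rigid, and it contains $\sigma_\lambda$.

Let $\lambda\ne\lambda'$. The map $S_\lambda S_{\lambda'}^{-1}$ is a nontrivial homeomorphism supported in $V'$, so it does not commute with $\iota$. Hence $\sigma_\lambda\ne\sigma_{\lambda'}$. These two involutions agree outside a compact set. So $\sigma_\lambda\sigma_{\lambda'}$ is a nontrivial homeomorphism that equals the identity on an open set, and no rigid group contains such a map. Therefore $\sigma_{\lambda'}\notin\mathcal G_\lambda$.
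\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:flow}]
Take $\sigma$ from Theorem~\ref{th:main}, and for $v\in\R^d$ define
\[
\phi_v^t(x)=\sigma\big(\sigma(x)+tv\big).
\]
This is a continuous flow in $\cN(\sigma)$, so $\cH_{\rm ass}(\phi_v)$ is rigid.

Suppose that every $\phi_v^1$ scales volume. Then every translation multiplies the measure $E\mapsto|\sigma(E)|$ by a constant. This measure is comparable with Lebesgue measure, so iterating the translation shows that the constant is $1$. The measure is therefore a multiple of Lebesgue measure, contrary to Theorem~\ref{th:main}.

Hence some $\phi_v^1$ does not scale volume. In particular it is nonaffine, and Proposition~\ref{prop:uip} gives the UIP for $\cH_{\rm ass}(\phi_v)$.
\end{proof}

\end{document}
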